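# Reduction of Higher-Order Binary Terms with an Order-Optimal Trade-Off between Auxiliary Variables and Nonsubmodular Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ishikawa's transformation replaces a positive monomial of degree $d$ by a quadratic function with $\lfloor (d-1)/2\rfloor$ auxiliary variables and $\binom d2$ nonsubmodular terms. Boros, Crama, and Rodríguez-Heck lowered the number of auxiliary variables to its minimum, $\lceil\log_2 d\rceil-1$, still with at least $\binom d2$ nonsubmodular terms. We determine the trade-off between the two costs up to absolute constant factors. For $d\ge3$ and a budget of $m$ auxiliary variables, where $\lceil\log_2d\rceil-1\le m\le d/2$, the least possible number of nonsubmodular terms is $\Theta((d^2/m)\log(d/m))$, and so is the least number of all quadratic terms. Products of auxiliary variables are allowed. In particular, an explicit formula that never exceeds Ishikawa's variable count has fewer than $8d$ quadratic terms. The lower bound holds for arbitrary real coefficients and after any flipping of variables. It also extends to sums of monomials on disjoint sets of variables whose reductions share auxiliary variables.

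**Index Terms**—Energy minimization, pseudo-Boolean function, quadratization, submodularity, lower bounds.

## 1 Introduction

A common way to minimize a higher-order Markov random field (MRF) with binary labels is to convert it to a first-order one and apply a graph-cut method such as QPBO [10]. The conversion has two costs. It adds variables, and it adds pairwise terms, some of which are nonsubmodular. The nonsubmodular terms are what can keep a graph cut from finding the global minimum.

For a monomial with a negative coefficient, one new variable and no nonsubmodular term suffice [6], [11]. The difficulty lies in the positive monomial $x_1\cdots x_d$. Ishikawa [9] reduced it with $\lfloor(d-1)/2\rfloor$ new variables, about half of what substitution [13] requires. The price was an increase in the number of nonsubmodular terms from $d-1$ to $\binom d2$, as Boros and Gruber [4] pointed out. Later, Boros, Crama, and Rodríguez-Heck [3] proved that exactly $\lceil\log_2d\rceil-1$ new variables are needed. Their formula retains all $\binom d2$ nonsubmodular terms.

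The variable count alone therefore cannot be improved, and the question becomes how small the two costs can be at the same time. Anthony et al. [1] asked for lower bounds on the number of nonsubmodular terms. We are not aware of an earlier superlinear bound for any budget of variables.

In this paper, we answer the question up to constant factors for every budget $m$ between the counts of [3] and [9]. For $d\ge3$ and $\lceil\log_2d\rceil-1\le m\le d/2$, the optimum is

$$\Theta\!\left(\frac{d^2}{m}\log\frac dm\right),$$

whether we count the nonsubmodular terms or all pairwise terms (Theorem 2). Thus, Ishikawa's formula has $\Theta(d)$ times more terms than its budget requires. In contrast, every formula with $O(\log d)$ new variables has $\Omega(d^2)$ nonsubmodular terms.

The formula attaining the bound combines the devices of [3] and [13]. Like theirs, and unlike Ishikawa's, it contains products of new variables. Most of our work goes into showing that no other formula does better. The constants in the two bounds are far apart, and we make no claim about running times in practice.

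**Organization of the Paper.** Section 2 fixes the notation, and Section 3 reviews the earlier formulas. Section 4 gives the new formula and the main theorem, whose lower bound is proved in Section 5. Section 6 derives further consequences. Section 7 relates the arguments to other work, and Section 8 concludes.

## 2 Preliminaries

We write $\mathbb B=\{0,1\}$, $[n]=\{1,\dots,n\}$, $u^+=\max(u,0)$, and $u^-=\max(-u,0)$. Logarithms and the Shannon entropy $H$ are to base two.

### 2.1 Reductions

A *reduction* of $f:\mathbb B^n\to\mathbb R$ with $m$ auxiliary variables is a real multilinear polynomial $g(x,w)$ of degree at most two such that

$$f(x)=\min_{w\in\mathbb B^m}g(x,w)\qquad\text{for all }x\in\mathbb B^n.$$

By a *term* of $g$ we mean a quadratic monomial with a nonzero coefficient. A term is *positive* if its coefficient is. The positive terms are exactly the nonsubmodular ones. Fixing some of the original variables in $g$ gives a reduction of the restricted function and creates no new term.

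Among the reductions of $x_1\cdots x_d$ with at most $m$ auxiliary variables, let $N(d,m)$ be the least number of terms, and let $N^+(d,m)$ be the least number of positive terms.

### 2.2 Flipping

To *flip* a variable $x_i$ is to replace it by $1-x_i$. This changes the signs of the terms containing $x_i$, but it neither creates nor removes a term. Following [9], for $\gamma\in\mathbb B^n$ we put $x_i^{(\gamma)}=x_i$ if $\gamma_i=1$ and $x_i^{(\gamma)}=1-x_i$ otherwise.

## 3 Known Reductions

We recall three formulas. Two of them are built from

$$\varphi(u)=\frac{u(u-1)}2,$$

which vanishes at $0$ and $1$ and is a positive integer at every other integer.

### 3.1 Reduction by Substitution

Rosenberg's penalty [13] for the constraint $z=xy$ is

$$xy-2xz-2yz+3z=\varphi(x+y-2z).$$

Applied to successive partial products, it reduces $x_1\cdots x_d$ with $d-2$ auxiliary variables and $3d-5$ terms, of which $d-1$ are positive.

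### 3.2 Reduction by Symmetric Polynomials

Let $S=x_1+\dots+x_d$ and $n_d=\lfloor(d-1)/2\rfloor$. Theorem 1 of [9] states that

$$x_1\cdots x_d=\sum_{a<b}x_ax_b+\min_{w\in\mathbb B^{n_d}}\sum_{i=1}^{n_d}w_i\bigl(c_{i,d}(2i-S)-1\bigr),\tag{1}$$

where $c_{i,d}=2$, except that $c_{n_d,d}=1$ for odd $d$.

### 3.3 Reduction by Binary Counting

With $k=\lceil\log d\rceil$, the formula of [3] is

$$x_1\cdots x_d=\min_{w\in\mathbb B^{k-1}}\varphi\Bigl(S+2^k-d-\sum_{i=1}^{k-1}2^iw_i\Bigr).\tag{2}$$

Both (1) and (2) involve the square of the full sum $S$. This is why they join every pair of original variables by a positive term.

## 4 The New Reduction

To avoid squaring the full sum, we count the variables in groups and pass one carry bit from each group to the next.

### 4.1 Degree-Seven Case

The expression $\varphi(x_1+x_2+x_3+x_4-2u-4c)$ vanishes for exactly one choice of the bits $u$ and $c$, and that choice has $c=x_1x_2x_3x_4$. Treating the remaining product $c\,x_5x_6x_7$ by (2), we obtain

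$$x_1\cdots x_7=\min_{u,c,w\in\mathbb B}\bigl\{\varphi(x_1+x_2+x_3+x_4-2u-4c)+\varphi(c+x_5+x_6+x_7-2w)\bigr\}.$$

Like (1), this uses three auxiliary variables. It has 25 terms, 13 of them positive, whereas (1) has 42 and 21.

### 4.2 General Case

Choose positive integers $k_1,\dots,k_r$, and split $\{2,\dots,d\}$ into groups $C_1,\dots,C_r$ of sizes $s_j\le2^{k_j}-1$. Empty groups are allowed. The auxiliary variables are the carries $c_1,\dots,c_{r-1}$ and the digits $w_{j,i}$ for $1\le j\le r$ and $1\le i<k_j$. With the conventions $c_0=x_1$ and $c_r=0$, define

$$S_j=c_{j-1}+\sum_{i\in C_j}x_i+(2^{k_j}-1-s_j),\qquad R_j=\sum_{i=1}^{k_j-1}2^iw_{j,i}+2^{k_j}c_j.$$

**Theorem 1.** *For all $x\in\mathbb B^d$,*

$$x_1\cdots x_d=\min_{c,w}\sum_{j=1}^r\varphi(S_j-R_j).\tag{3}$$

*This reduction has $\sum_jk_j-1$ auxiliary variables. Its $j$th summand has at most $\binom{s_j+k_j+1}2$ terms, of which at most $\binom{s_j+1}2+\binom{k_j}2$ are positive.*

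**Proof:** We have $0\le S_j\le2^{k_j}$, and the $j$th summand vanishes exactly when $R_j=2\lfloor S_j/2\rfloor$. If $c_j$ is free, this equation has a unique solution in $c_j$ and the $w_{j,i}$. In that solution, $c_j=1$ if and only if $S_j=2^{k_j}$, that is,

$$c_j=c_{j-1}\prod_{i\in C_j}x_i.$$

Since $c_0=x_1$ and $c_r=0$, the sum in (3) can be made zero if and only if $x_1\cdots x_d=0$.

If all $x_i$ are 1, the sum is therefore at least 1. Making the first $r-1$ summands vanish and setting all $w_{r,i}=1$ gives the value $\varphi(2)=1$.

Finally, $S_j-R_j$ contains $s_j+1$ variables with positive weights and at most $k_j$ with negative weights. The coefficient in $\varphi(S_j-R_j)$ of a product of two distinct variables is the product of their weights. The counts follow. □

Taking all $k_j=1$ gives substitution, and taking $r=1$ gives (2). An intermediate choice improves on (1) as follows.

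**Corollary 1.** *For every $d\ge3$, the monomial $x_1\cdots x_d$ has a reduction with at most $\min\{\lfloor(d-1)/2\rfloor,\,3d/7\}$ auxiliary variables and at most $55(d-1)/7$ terms, of which at most $31(d-1)/7$ are positive.*

**Proof:** Write $d-1=7u+s$ with $1\le s\le7$. Use $u$ groups of size seven and one of size $s$. Theorem 1 gives the following bounds for a group.

| Size $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Choice of $k$ | 1 | 2 | 2 | 3 | 3 | 3 | 3 |
| Terms | 3 | 10 | 15 | 28 | 36 | 45 | 55 |
| Positive terms | 1 | 4 | 7 | 13 | 18 | 24 | 31 |

The last two rows are at most $55s/7$ and $31s/7$, respectively. The number of auxiliary variables is $3u+k-1$, and each column satisfies $k-1\le\min\{s/2,(3s+2)/7\}$. □

Table 1 compares the formulas in one degree.

**TABLE 1. Sizes of the reductions for $d=64$**

| Reduction | Auxiliary variables | Terms | Positive terms |
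|---|---|---|---|
| Substitution [13] | 62 | 187 | 63 |
| Formula (1) [9] | 31 | 4000 | 2016 |
| Formula (2) [3] | 5 | 2346 | 2026 |
| Corollary 1 | 26 | 485 | 277 |

### 4.3 The Trade-Off

Our main theorem says that, with a suitable group size, (3) is optimal up to a constant factor.

**Theorem 2.** *Let $d\ge3$ and $\lceil\log d\rceil-1\le m\le d/2$. Then*

$$2^{-44}\,\frac{d^2}m\log\frac dm\;\le\;N^+(d,m)\;\le\;N(d,m)\;\le\;192\,\frac{d^2}m\log\frac dm.$$

**Proof:** The first inequality is a special case of Theorem 3 below, and the second is trivial. For the third, put $K=d/m\ge2$ and let $k$ be the least positive integer with $2^k-1\ge2Kk$. Then $k\ge5$, and minimality gives $2^k<4Kk$. Since $k\le2^{k/2}$, it follows that $k<2\log(4K)\le6\log K$.

If $k\le m$, take $r=\lfloor m/k\rfloor\ge m/(2k)$ groups with all $k_j=k$. They can hold $r(2^k-1)\ge d$ variables and need $rk-1<m$ auxiliary variables. The number of terms is at most

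$$r\binom{2^k+k}2\le2r\,4^k\le32\,mK^2k\le192\,mK^2\log K.$$

If $k>m$, take $r=1$ and $k_1=\lceil\log d\rceil$. The number of terms is then at most $\binom{d+m}2\le2d^2k/m\le12(d^2/m)\log K$. □

## 5 The Number of Necessary Positive Terms

We prove the lower bound for a larger class of energies. Let $B_1,\dots,B_t$ partition $[n]$ into *blocks* of size at least three, let $\gamma\in\mathbb B^n$, and let

$$f(x)=\sum_{j=1}^t\alpha_j\prod_{i\in B_j}x_i^{(\gamma)},\qquad\alpha_j>0.\tag{4}$$

Thus $f\ge0$, and $f(x)=0$ exactly when $x$ differs from $\gamma$ somewhere in every block.

**Theorem 3.** *Let $1\le m\le n/2$. Every reduction of (4) with at most $m$ auxiliary variables has at least $2^{-44}(n^2/m)\log(n/m)$ positive terms.*

Adding unused variables, we may assume that the reduction $g$ has exactly $m$ auxiliary variables. Note that $g\ge0$ at all binary points. The *graph* $G$ of $g$ has vertex set $[n]$ and an edge $\{a,b\}$ for each term $x_ax_b$, of either sign.

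We first show that $G$ has no large independent set. We then show that having few positive terms would force it to have one.

### 5.1 Independent Sets and Matchings

**Lemma 1.** *Every independent set $I$ of $G$ has $|I|\le m+t+1$.*

**Proof:** Flipping does not change $G$, so assume $\gamma=0$. Fix the original variables outside $I$ to 0 in the blocks that meet $I$, and to 1 in the other blocks. What remains of $g$ has the form

$$\beta(w)+\sum_{i\in I}\ell_i(w)x_i$$

with affine functions $\ell_i$.

Reserve one element of $I$ in each block that meets $I$. If $|I|>m+t+1$, at least $m+2$ elements are unreserved. There is then a relation $\sum_{i\in I}u_i\ell_i\equiv0$ in which some $u_i$ is positive and $u_i=0$ for all reserved $i$.

Set $x_i=1$ if $u_i>0$, or if $i$ is the reserved element of a block containing no index with a positive $u$-value. Set $x_i=0$ for the other $i\in I$. Every block now contains a 1, so $g(x,w)=0$ for some $w$.

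Since $g\ge0$, we have $\ell_i(w)\le0$ when $x_i=1$ and $\ell_i(w)\ge0$ when $x_i=0$. Hence all $u_i\ell_i(w)$ are nonpositive. Their sum is zero, so $\ell_i(w)=0$ whenever $u_i>0$. Changing these $x_i$ to 0 keeps $g$ at zero but makes some block identically zero, which is impossible. □

**Lemma 2.** *Let $T$ be a set of original or auxiliary variables that contains a variable of every positive term. Then*

$$t\le|T|\qquad\text{and}\qquad n\le m+2|T|+2t+1.$$

**Proof:** For $z,z'\in\mathbb B^{n+m}$, the quantity

$$g(z\vee z')+g(z\wedge z')-g(z)-g(z')$$

is the sum of the coefficients of those terms whose two variables read $(0,1)$ at one of $z,z'$ and $(1,0)$ at the other. If $z$ and $z'$ agree on $T$, no such term is positive. If in addition $g(z)=g(z')=0$, then $g\ge0$ implies that there is no such term at all and that $g(z\vee z')=g(z\wedge z')=0$.

Now take $\nu>|T|$ disjoint pairs of original variables and fix the other original variables. Suppose that $f$ vanishes at all $2^\nu$ points that give each pair the value $(0,1)$ or $(1,0)$. Extend each of these points to a zero of $g$. Two of the extensions agree on $T$. By the previous paragraph, a pair on which they differ is not an edge of $G$. Moreover, $f$ vanishes at the join and the meet of the two points, which give this pair the values $(1,1)$ and $(0,0)$.

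For the first inequality, choose in each block a pair with equal $\gamma$-values, and fix all other original variables at $\gamma$. If $t>|T|$, the join or the meet agrees with $\gamma$ on a whole block, a contradiction.

For the second, fix one variable in each block opposite to $\gamma$, so that $f$ vanishes identically. Take a maximal matching of $G$ on the remaining $n-t$ vertices. By the argument above, it has at most $|T|$ edges. The unmatched vertices are independent, so Lemma 1 gives $n-t-2|T|\le m+t+1$. □

### 5.2 Reductions of the Zero Function

The following is the central step. It places no restriction on the negative terms or on the terms that involve auxiliary variables.

**Proposition 1.** *Let $D=4^L$ with $L\ge1$ an integer. Let $g$ be a reduction of the zero function on $\mathbb B^n$ with $m$ auxiliary variables. Suppose that each original variable shares a positive term with at most $D$ other original variables. Then the graph of $g$ has a vertex cover $J$ with*

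$$|J|\le2^{29}\,mD/L.$$

The proof occupies Sections 5.2–5.4. An optimal auxiliary vector carries at most $m$ bits of information about a random input. We show that it carries $\Omega(L/D)$ bits for each vertex of a suitable cover.

Pass to the variables $y_a=2x_a-1\in\{-1,1\}$ and write

$$g=\sum_{a<b}q_{ab}y_ay_b+\sum_a\ell_a(w)y_a+\beta(w).$$

Here $q_{ab}$ is a quarter of the coefficient of $x_ax_b$, and we put $q_{ba}=q_{ab}$ and $q_{aa}=0$. Let $X$ be uniform on $\{-1,1\}^n$. Choose $W\in\mathbb B^m$ as a function of $X$ so that $g(X,W)=0$. The *local field* at $a$ is

$$h_a=\ell_a(W)+\sum_bq_{ab}X_b.$$

Reversing the sign of $X_a$ cannot decrease $g$, so $-X_ah_a=|h_a|$. Reversing all signs in a set $\Lambda$ cannot decrease it either, which gives

$$\sum_{a\in\Lambda}|h_a|+2\sum_{\substack{a<b\\a,b\in\Lambda}}q_{ab}X_aX_b\ge0.\tag{5}$$

Define the *scale* $\delta_a$ to be the least $\delta\in\{0\}\cup\{4^j:j\in\mathbb Z\}$ with $\Pr(|h_a|>\delta)\le1/16$. It exists because $h_a$ takes finitely many values. Let $J=\{a:\delta_a>0\}$. By minimality,

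$$\Pr(|h_a|>\delta_a/4)>1/16\qquad(a\in J).\tag{6}$$

**Lemma 3.** *The following hold.*

*(a) For all $a,b$, we have $|q_{ab}|\le2(\delta_a+\delta_b)$. In particular, $J$ is a vertex cover.*

*(b) Let $a\in J$, let $k\ge1$ be an integer, and let $R$ be a set of indices $b\ne a$ with $\delta_b\le\delta_a/k^2$. Then*

$$\sum_{b\in R}\Bigl(\frac{k|q_{ab}|}{\delta_a}-6\Bigr)^+\le6k.$$

*(c) For every $v\in[0,1]^n$,*

$$\sum_{a<b}|q_{ab}|v_av_b\le2\sum_a\delta_av_a+3\sum_{a<b}q_{ab}^+v_av_b.$$

**Proof:** Fix $\sigma\in\{-1,1\}^n$ and $v\in[0,1]^n$. Let $A_a$ be the event that $X_a=\sigma_a$ and $|h_a|\le\delta_a$. Then $\Pr(A_a)\le1/2$, and $1/8\le\Pr(A_a\cap A_b)\le1/4$ for $a\ne b$.

Put $a$ in $\Lambda$ when $A_a$ occurs and an independent trial with probability $v_a$ succeeds. Taking expectations in (5) yields

$$\sum_{a<b}(\sigma_a\sigma_bq_{ab})^-v_av_b\le2\sum_a\delta_av_a+2\sum_{a<b}(\sigma_a\sigma_bq_{ab})^+v_av_b.\tag{7}$$

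Part (c) follows with $\sigma=(1,\dots,1)$. For (a), let $v$ be the indicator of $\{a,b\}$ and choose $\sigma$ with $\sigma_a\sigma_bq_{ab}\le0$.

For (b), take $R'\subseteq R$ with $|R'|\le k$. Let $v$ be the indicator of $R'\cup\{a\}$, and choose $\sigma$ with $\sigma_a\sigma_bq_{ab}\le0$ for all $b\in R'$. Using (a) for the pairs inside $R'$, we get from (7)

$$\sum_{b\in R'}|q_{ab}|\le2\Bigl(\delta_a+\frac{\delta_a}k\Bigr)+2\binom k2\frac{4\delta_a}{k^2}\le6\delta_a.$$

Thus fewer than $k$ elements of $R$ have $|q_{ab}|>6\delta_a/k$, and the sum of $|q_{ab}|$ over these elements is at most $6\delta_a$. □

### 5.3 The Effect of Noise on the Local Fields

The scales may differ by arbitrarily large factors, so we examine them through a moving window. For $b\in J$, write $\delta_b=4^{\lambda_b}$. At *stage* $j\in\mathbb Z$, we classify and weight the elements of $J$ by

$$v_b(j)=\begin{cases}1,&\lambda_b<j\quad(b\text{ is low}),\\2^{j-\lambda_b},&j\le\lambda_b<j+L\quad(b\text{ is active}),\\0,&\lambda_b\ge j+L.\end{cases}$$

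For $b\notin J$, we put $v_b(j)=0$. Let $\mathcal A$ be the set of pairs $(a,j)$ such that $a$ is active at stage $j$. Then $|\mathcal A|=|J|L$. We may assume that $J\ne\emptyset$.

At stage $j$, let the $\xi_b$ be independent random variables that take each of the values $\pm1$ with probability $v_b(j)^2/2$ and are 0 otherwise. For $(a,j)\in\mathcal A$, define

$$\zeta_{a,j}=\sum_bq_{ab}\xi_b,\qquad\rho_{a,j}=\frac{\delta_a+\mathbb E|\zeta_{a,j}|}{\delta_a\,v_a(j)\sqrt D}.$$

**Lemma 4.** *The average of $\rho_{a,j}$ over $\mathcal A$ is at most 32.*

**Proof:** Fix a stage $j$, and abbreviate $v_b=v_b(j)$ and $\theta=4^j$. Every $b$ satisfies $\delta_bv_b^2\le\theta$. An active $a$ satisfies $\delta_av_a^2=\theta$ and $v_a\ge2/\sqrt D$. Put

$$r_{ab}=|q_{ab}|v_av_b/\theta,\qquad e_{ab}=(r_{ab}-6)^+.$$

Let $n_j$ be the number of active indices, and let $z_j=\sum_{b\text{ low}}\delta_b/\theta$. Summing over all stages gives

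$$\sum_jn_j=|J|L,\qquad\sum_jz_j=|J|\sum_{i\ge1}4^{-i}=|J|/3.\tag{8}$$

We first bound the $e_{ab}$. Let $a$ be active. If $v_b\ge v_a$, then $v_b=kv_a$ for a power of two $k$ with $1\le k\le\sqrt D/2$. For such $b$, we have $\delta_b\le\delta_a/k^2$ and $r_{ab}=k|q_{ab}|/\delta_a$. Summing Lemma 3(b) over these $k$ gives

$$\sum_{b:\,v_b\ge v_a}e_{ab}\le6\sqrt D.$$

If a pair with $r_{ab}>0$ has an active member, then it has an active member of least weight, because low indices have weight 1. Consequently,

$$\sum_{\substack{a<b\\a\text{ or }b\text{ active}}}e_{ab}\le6\sqrt D\,n_j.\tag{9}$$

Next we bound the $r_{ab}$, starting with the pairs that have $q_{ab}>0$. At most $Dn_j$ of them have an active member. By (9) and $D\ge4$, these contribute at most $6Dn_j+6\sqrt Dn_j\le9Dn_j$. Those with two low members contribute at most $2Dz_j$, by Lemma 3(a). The others contribute nothing. Also,

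$$\sum_a\delta_av_a/\theta\le\tfrac12\sqrt D\,n_j+z_j.$$

Lemma 3(c) now controls the pairs of both signs:

$$\sum_{a<b}r_{ab}\le\sqrt Dn_j+2z_j+27Dn_j+6Dz_j\le28Dn_j+7Dz_j.\tag{10}$$

For active $a$, we have

$$\frac{\zeta_{a,j}}{\delta_av_a}=\sum_{b:\,v_b>0}\operatorname{sgn}(q_{ab})\,r_{ab}\,\frac{\xi_b}{v_b},$$

where the $\xi_b/v_b$ are independent with mean 0 and variance 1. Split $r_{ab}$ as $\min(r_{ab},6)+e_{ab}$. Bound the expected absolute value of the first resulting sum by its standard deviation, and that of the second by the triangle inequality. This gives

$$\rho_{a,j}\le\frac12+\Bigl(\frac6D\sum_br_{ab}\Bigr)^{1/2}+\frac1{\sqrt D}\sum_be_{ab}.$$

By (8) and (10), the average of $\sum_br_{ab}$ over $\mathcal A$ is at most $2(28+7/3)D\le61D$. By (9), the average of $\sum_be_{ab}$ is at most $12\sqrt D$. Concavity of the square root bounds the average of $\rho_{a,j}$ by $\frac12+\sqrt{366}+12<32$. □

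### 5.4 The Information in the Auxiliary Variables

Let $\tau_1,\dots,\tau_n$ be uniform on $[0,1]$, independent of each other and of $X$. The set of indices *hidden* at stage $j$ is

$$U_j=\{b:\tau_b<v_b(j)^2/2\}.$$

For $(a,j)\in\mathcal A$, let the observation $O_{a,j}$ consist of $W$, the set $U_j\setminus\{a\}$, and the values $X_b$ for $b\notin U_j\cup\{a\}$.

**Lemma 5.** *For $(a,j)\in\mathcal A$,*

$$1-H(X_a\mid O_{a,j})\ge\frac{2^{-17}}{\rho_{a,j}^2\,v_a(j)^2D}.$$

**Proof:** We estimate $h_a$ from the observation in such a way that the error is independent of $X$. Let $\eta_b=v_b(j)^2/2\le1/2$. For $b\ne a$, put $\hat X_b=0$ if $b\in U_j$. Otherwise, using a fresh independent trial, put $\hat X_b=2X_b$ with probability $\eta_b/(1-\eta_b)$ and $\hat X_b=X_b$ with the remaining probability.

Given $X$, the errors $\hat X_b-X_b$ are independent. Each equals $-X_b$ with probability $\eta_b$, equals $X_b$ with probability $\eta_b$, and is 0 otherwise. Their joint law thus does not depend on $X$. Hence

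$$\hat h:=\ell_a(W)+\sum_{b\ne a}q_{ab}\hat X_b=h_a+\zeta,$$

where $\zeta$ is independent of $X$ and has the same symmetric distribution as $\zeta_{a,j}$.

Put $\mu=\delta_a+\mathbb E|\zeta|$ and define

$$\psi(u)=\max\{-1,\min\{1,u/(2\mu)\}\},\qquad\Phi(u)=\mathbb E\,\psi(u+\zeta).$$

The function $\Phi$ is odd and nondecreasing. By Markov's inequality, $|\zeta|\le2\mu-\delta_a/4$ with probability at least $1/2$. On this event, $\psi(\zeta+\delta_a/4)-\psi(\zeta)=\delta_a/(8\mu)$. Therefore $\Phi(\delta_a/4)\ge\delta_a/(16\mu)$.

Since $h_a$ is a function of $X$ and $-X_ah_a=|h_a|$, inequality (6) gives

$$\mathbb E[-X_a\psi(\hat h)]=\mathbb E[-X_a\Phi(h_a)]=\mathbb E\,\Phi(|h_a|)\ge\frac{\delta_a}{256\mu}.$$

Let $M=\mathbb E[X_a\mid O_{a,j}]$. The estimate $\hat h$ depends only on $O_{a,j}$ and the fresh trials, and $|\psi|\le1$. Thus $\mathbb E|M|\ge\delta_a/(256\mu)$. By Pinsker's inequality, a random sign with mean $u$ has entropy at most $1-u^2/2$. It follows that

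$$1-H(X_a\mid O_{a,j})\ge\tfrac12\mathbb E[M^2]\ge2^{-17}(\delta_a/\mu)^2.$$

Substituting $\mu=\rho_{a,j}\delta_av_a(j)\sqrt D$ completes the proof. □

**Proof of Proposition 1:** Fix $\tau$. The sets $U_j$ increase with $j$ and are empty for all sufficiently small $j$. Say that $a$ *enters* at stage $j$ if $a\in U_j\setminus U_{j-1}$.

List first the indices that never enter, and then the others in decreasing order of their stage of entry. If $a$ enters at stage $j$, all indices outside $U_j$ precede it. Since conditioning does not increase entropy, the chain rule gives

$$n-m\le H(X\mid W)\le n-\sum_j\ \sum_{a\in U_j\setminus U_{j-1}}\Bigl(1-H\bigl(X_a\mid W,(X_b)_{b\notin U_j}\bigr)\Bigr).$$

Now average over $\tau$. For $(a,j)\in\mathcal A$, we have $v_a(j-1)\le v_a(j)/2$, so $a$ enters at stage $j$ with probability at least $\frac38v_a(j)^2$. This event depends only on $\tau_a$, and so it is independent of $X$ and $U_j\setminus\{a\}$. By Lemma 5,

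$$m\ge\sum_{(a,j)\in\mathcal A}\frac38v_a(j)^2\bigl(1-H(X_a\mid O_{a,j})\bigr)\ge\frac{3\cdot2^{-20}}D\sum_{(a,j)\in\mathcal A}\rho_{a,j}^{-2}.$$

By Lemma 4 and the convexity of $u^{-2}$, the last sum is at least $2^{-10}|J|L$. Hence $m\ge2^{-29}|J|L/D$. □

### 5.5 Completion of the Lower Bound

**Proof of Theorem 3:** Let $p$ be the number of positive terms and let $K=n/m$. We must show that $p\ge2^{-44}nK\log K$.

Apply Lemma 2 with one variable chosen from each positive term. It gives $1\le t\le p$ and $n\le m+5p$, so $p\ge n/10$. This suffices when $K<16$.

Assume that $K\ge16$. Let $D$ be the least power of four with $D\ge24p/n$. Then $4\le D<96p/n$. At most $2p/D\le n/12$ original variables occur in more than $D$ positive terms. Fix all of them, as well as one variable in each block, at the values opposite to $\gamma$.

What remains is a reduction of the zero function of at least $11n/12-t$ variables, and Proposition 1 applies to it. The remaining variables outside the cover $J$ form an independent set of $G$. By Lemma 1 and $t\le n/3$,

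$$|J|\ge\frac{11n}{12}-t-(m+t+1)\ge\frac n4-2m\ge\frac n8.$$

Since $L=\frac12\log D$, Proposition 1 gives $K\log D\le2^{33}D$. As $\log D\ge2$, this implies $\log K\le32+\log D\le17\log D$. Therefore

$$K\log K\le17\cdot2^{33}D<17\cdot96\cdot2^{33}\,\frac pn<2^{44}\,\frac pn.\qquad\square$$

## 6 Ramifications

### 6.1 Flipping and Frustration

The number of positive terms can overstate the difficulty of an energy, since flipping may remove some of them. What matters for QPBO is the *frustration* that no flipping removes [9], [10].

Flipping any variables in a reduction of (4) produces a reduction of a function of the same form, possibly with another $\gamma$. Theorem 3 therefore also bounds from below the number of terms that must be deleted before the rest can be made submodular by flipping. In particular, the $\gamma$-flipped formulas of [9] are subject to the same bound.

### 6.2 Sharing Auxiliary Variables

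Some methods reduce many monomials together [2], [4], [5]. Consider $t$ positive monomials of degree $d\ge3$ on disjoint sets of variables, with a common budget of $tm$ auxiliary variables, where $\lceil\log d\rceil-1\le m\le d/2$. Theorem 3 requires $\Omega(t(d^2/m)\log(d/m))$ positive terms, and applying (3) to each monomial separately attains this order. For these energies, sharing saves at most a constant factor. Overlapping monomials are not covered by this statement.

### 6.3 Bounds for Moderate Degrees

The constant in Theorem 3 is too small to be informative in moderate degrees. For a single monomial of degree $d\ge3$, however, Lemma 2 shows that every reduction with $m$ auxiliary variables and $p$ positive terms satisfies

$$p\ge\frac{d-m-3}2\qquad\text{and}\qquad p\ge\frac d2\Bigl(\frac d{3m+3}-1\Bigr).$$

The first inequality is immediate. For the second, let $I$ be a set of at least three original variables with no positive term inside it. Fix the other original variables to 1, and apply Lemma 2 with $T$ the set of auxiliary variables. This gives $|I|\le3m+3$, which is trivial for smaller sets. By Turán's theorem, some set with no positive term inside it has at least $d/(1+2p/d)$ elements.

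### 6.4 Noninteracting Auxiliary Variables

Formula (1) has no product of two auxiliary variables. Such reductions are called $y$-linear in [1], [2]. We show that this restriction rules out almost the whole range of Theorem 2.

A hyperplane *slices* an edge of a cube if the endpoints lie strictly on opposite sides of it. Let $\operatorname{sl}(\nu)$ be the least number of hyperplanes that slice all edges of the $\nu$-cube.

**Proposition 2.** *Let $d\ge3$. If $x_1\cdots x_d$ has a reduction with $m$ auxiliary variables and no product of two of them, then $m\ge\operatorname{sl}(\nu)$ for some $\nu\ge(d-m-3)/2$.*

**Proof:** Write $g=g_0(x)+\sum_iw_i\ell_i(x)$ with affine $\ell_i$, and fix $x_d=0$. At the remaining binary points, $g_0$ equals the convex function $F=\sum_i\ell_i^-$.

Take a maximal matching of $G$ on $[d-1]$. By Lemma 1, it has $\nu\ge(d-m-3)/2$ edges. Fix the unmatched variables. Restrict each matched pair to $\{00,11\}$ if its coefficient is positive, and to $\{01,10\}$ otherwise. The resulting points form an affine copy of the $\nu$-cube.

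An edge $uu'$ of this cube is a diagonal of a square in $\mathbb B^d$. Let $z,z'$ be the other two corners. The choice of the diagonal and convexity give

$$F(u)+F(u')>F(z)+F(z')\ge2F\bigl((u+u')/2\bigr).$$

Hence $F$ is not affine on the segment $uu'$, and some $\ell_i$ has strictly opposite signs at its endpoints. □

Xie [15, Theorem 1] proved that $\operatorname{sl}(\nu)\ge\nu^{1-C/\sqrt{\log\nu}}$ for an absolute constant $C$ and all large $\nu$. Thus, reductions of this restricted kind need $d^{1-o(1)}$ auxiliary variables, and the count in (1) has the optimal exponent among them. Any sharper bound on slicing transfers in the same way.

## 7 Relations to Other Methods

### 7.1 Decomposition of Constraints

Each summand of (3) is a binary counter of the kind used in [3], and the carries generalize the substitutions of [13]. Boros and Gruber [4] give a different scheme for splitting a monomial. Suda et al. [14] trade extra variables for sparsity in cardinality constraints. Friedl et al. [7] chain penalties of the form $u(u-1)$ to compare binary numbers. They also bound the number of auxiliary variables from below by a pigeonhole argument on minimizers, which is similar in spirit to the one in Lemma 2.

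### 7.2 Counting Minima of Sparse Quadratic Functions

The closest precedent we know for Proposition 1 is due to Hastings [8]. He proved that a quadratic function of $n$ binary variables with average degree at most $D$ has at most $2^{n(1-\kappa\log(\lambda D)/D)}$ strict local minima, for constants $\kappa,\lambda>0$. The rate $(\log D)/D$ appears there, as does the idea of inferring a variable from the field exerted by most of the others.

That theorem does not apply here, because our minima need not be strict and our degree bound concerns only the positive terms. Lemmas 3 and 4 use global minimality to control an unlimited number of negative terms of arbitrary magnitudes. The use of the entropy chain rule in a random order follows Radhakrishnan [12].

### 7.3 Slicing the Cube

The connection between $y$-linear reductions and slicing is due to Anthony et al. [1], who applied it to parity. Their argument relies on parity being nonquadratic on every three-dimensional face. A monomial vanishes on most faces, so Proposition 2 instead uses Lemma 1 to find a large cube whose edges must be sliced.

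## 8 Conclusions

For $d\ge3$ and $\lceil\log d\rceil-1\le m\le d/2$, the best reduction of a positive monomial of degree $d$ with $m$ auxiliary variables has $\Theta((d^2/m)\log(d/m))$ nonsubmodular terms. A chain of binary counters attains this order even when all pairwise terms are counted. Within the budget of Ishikawa's formula, it lowers the number of terms from quadratic to linear.

We have not determined the leading constant of the trade-off, nor whether $\lfloor(d-1)/2\rfloor$ is exactly optimal for noninteracting auxiliary variables. The effect of the sparser formula on the labelings found by QPBO also remains to be measured.
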